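\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\cA}{\mathcal A}
\newcommand{\cK}{\mathcal K}
\newcommand{\cX}{\mathcal X}
\newcommand{\ep}{\epsilon}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\DeclareMathOperator*{\osc}{osc}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\dive}{div}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}

\begin{document}

\title[Continuous weak solutions for first order mean field games]{Continuous weak solutions for first order mean field games with a local coupling of arbitrary growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
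We consider first order mean field game systems on the torus with time independent data. The Hamiltonian is convex with growth of any order $r>1$. The local coupling is continuous, strictly increasing, unbounded and comparable from one point to another, but no growth rate is imposed. For a bounded initial density and a continuous terminal cost, there is exactly one weak solution whose value function is continuous and is a viscosity supersolution of the uncoupled Hamilton-Jacobi equation. This function belongs to $W^{1,1}$ and solves the coupled equation almost everywhere. It is H\"older continuous up to the initial and terminal times if the terminal cost is Lipschitz and the coupling satisfies a mild additional condition, for instance a polynomial bound of any degree.
\end{abstract}

\maketitle

\section*{Introduction}

We study the well-posedness of the first order mean field game system
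\be\label{MFG}
\left\{\begin{array}{cl}
(i)&-\partial_t\phi+H(x,D\phi)=f(x,m)\\
(ii)&\partial_t m-\dive(mD_pH(x,D\phi))=0\\
(iii)& m(0)=m_0,\quad \phi(T,\cdot)=\phi_T
\end{array}\right.
\ee
in $(0,T)\times\T^d$. The Hamiltonian $H=H(x,\xi)$ is convex in $\xi$ and grows like $|\xi|^r$ for some $r>1$. The coupling $f=f(x,m)$ is continuous, strictly increasing in $m$, and normalized by $f(x,0)=0$. The system goes back to Lasry and Lions \cite{LL} and to Huang, Malham\'e and Caines \cite{HMC}. It describes the equilibria of a deterministic game with a continuum of players: $m$ is the density of the population and $\phi$ is the value function of one player, who pays $f(x,m)$ for being in a crowded place.

As $m$ may vanish and the data may be rough, one has to work with weak solutions. Cardaliaguet \cite[Theorem 4.2]{C} proved that \eqref{MFG} has a unique weak solution such that $\phi$ is continuous and satisfies
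\be\label{CondSup}
-\partial_t\phi+H(x,D\phi)\geq 0\qquad\text{in }(0,T)\times\T^d
\ee
in the viscosity sense, and that $\phi$ is locally H\"older continuous in $[0,T)\times\T^d$. He assumes that $f$ grows like $m^{q-1}$ for some $q>1$, that the leading part of $H$ does not depend on $x$, and that
\be\label{condr}
r>d(q-1).
\ee
Condition \eqref{condr} excludes the basic model $H=|\xi|^2/2$, $f=m$ as soon as $d\geq2$. It is a condition of Morrey type: under it, the natural integrability of the right-hand side of \eqref{MFG}-(i) is enough for the H\"older estimate of Cardaliaguet and Silvestre \cite{CS}.

The theory has since been extended in several directions. Still under \eqref{condr}, Cardaliaguet and Graber \cite{CG} removed the restriction on the $x$-dependence of $H$, and Cardaliaguet, Porretta and Tonon \cite{CPT} showed that $\phi$ is locally a Sobolev function, differentiable almost everywhere. Without \eqref{condr}, weak solutions have been built by Cardaliaguet, Graber, Porretta and Tonon \cite{CGPT}, by Cardaliaguet and Porretta \cite{CP} and, for nonseparable and time dependent Hamiltonians, by Gomes and \"U\c{c}er \cite{GU}. These constructions do not give the continuity of $\phi$, and the equations determine $\phi$ only in $\{m>0\}$. A maximal value function is singled out in \cite{GU}, where its characterization in viscosity terms beyond \eqref{condr} is raised as an open question. More regularity is known when the data are smoother or have a special structure: see Graber and M\'esz\'aros \cite{GM}, Mu\~noz \cite{M} and, in dimension one, \cite{CMP}. For the stationary system, interior H\"older estimates are due to Alharbi, Gomes, Di Fazio and \"U\c{c}er \cite{AGDU}.

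Our main result (Theorem \ref{theo:main}) is that existence and uniqueness of a continuous weak solution satisfying \eqref{CondSup} require neither \eqref{condr} nor any growth rate for $f$. We only ask that $f$ be unbounded and that $f(x,m)\leq f(y,Km)$ for some $K$ and all large $m$, which is no condition if $f$ does not depend on $x$. The maps $H$, $f$ and $\phi_T$ are merely continuous in $x$, and $m_0$ is any bounded density. If $\phi_T$ is Lipschitz continuous and $f$ satisfies one of two mild conditions, which cover every polynomially bounded coupling as well as $e^m-1$, then $\phi$ is H\"older continuous in the whole of $[0,T]\times\T^d$. For $f=m^{q-1}$ the H\"older exponent does not depend on $q$. Our second result (Theorem \ref{theo:sobolev}) needs only the assumptions of the existence statement. It says that $\phi\in W^{1,1}$ and that \eqref{MFG}-(i) holds almost everywhere, including in $\{m=0\}$. Thus the question of \cite{GU} is answered for separable and time independent systems. We make no claim when $H$ or $f$ depends on time.

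As in \cite{LL,C}, we obtain $\phi$ by minimizing
\[
\int_0^T\!\!\int_{\T^d}F^*(x,-\partial_t\phi+H(x,D\phi))-\int_{\T^d}m_0\,\phi(0),
\]
where $F^*$ is the conjugate of the primitive of $f$. The difference is that we derive the regularity from the minimality of $\phi$, and not from the integrability of $f(x,m)$. The obstacle to a De Giorgi argument is the degeneracy of the problem: a bound on the measure of a level set can be turned into a pointwise bound only if it persists for a time which is long in the intrinsic scale. We get this persistence from a global one-sided estimate,
\be\label{intro:time}
\phi(t,x)\leq\phi(t',x)+\sigma(t'-t)\qquad\text{for }t\leq t',
\ee
where $\sigma$ is a modulus. We first prove \eqref{intro:time} for $t'=T$, by truncating $\phi$ at levels which move at a large speed $\lambda$. The point is that the resulting bound on $D\phi$ does not depend on $\lambda$. We then propagate the estimate by time translations. The initial term of the functional is not translation invariant, and we handle it by taking the infimum of all the translates at once.

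Several ingredients are borrowed. Propagating a boundary modulus by translating a maximal minimizer is the Haar-Rado argument, in the form given by Mariconda and Treu \cite{MT}. For smooth solutions of \eqref{MFG} it corresponds to the maximum principle for $\partial_t\phi$ in Lions' elliptic approach (see \cite{M}). The level set methods are those of De Giorgi and of Stampacchia \cite{S}, applied to minimizers as in Giaquinta and Giusti \cite{GG}, with DiBenedetto's intrinsic cylinders \cite{DB}. The passage from the minimizer to the system follows the scheme of \cite{C,CG}. The use of stopping times on intrinsic cylinders for Sobolev regularity comes from \cite{CPT}, which under \eqref{condr} also obtains a higher integrability that we do not address.

Section \ref{sec:notass} contains the assumptions. In section \ref{sec:opti} we build the maximal minimizer, and in section \ref{sec:cont} we prove that it is continuous. The main theorem is stated and proved in section \ref{sec:exuniq}. Section \ref{sec:sobolev} deals with Sobolev regularity.

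\section{Notations and assumptions}\label{sec:notass}

\noindent{\bf Notations:} We set $\T^d=\R^d/\Z^d$ and $\Omega=(0,T)\times\T^d$. When no domain is indicated, $\iint$ is the integral over $\Omega$ and $\int$ the integral over $\T^d$. The Lebesgue measure of a set $E$ is $|E|$, and $\osc$ is the essential oscillation. A cylinder is the product of an open interval and of an open ball $B_\rho(x_0)$. In the torus we always take $\rho<1/2$ and view the ball as a subset of $\R^d$. The letter $D$ stands for the space gradient and $\|\mu\|$ for the total variation of a measure $\mu$. For $\psi\in BV(\Omega)$, $\partial_t\psi^{ac}$ and $\partial_t\psi^s$ are the absolutely continuous and singular parts of $\partial_t\psi$. Finally $a_+=a\vee0$ and $r'=r/(r-1)$.

\medskip
\noindent{\bf Assumptions:} The following three conditions are in force in the whole paper.
\begin{itemize}
\item[(H1)] (The coupling) The map $f:\T^d\times[0,+\infty)\to[0,+\infty)$ is continuous. For each $x$, $f(x,\cdot)$ is strictly increasing and unbounded, with $f(x,0)=0$. There is $K\geq1$ such that
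\be\label{Hypf}
f(x,m)\leq f(y,Km)\qquad\forall x,y\in\T^d,\ \forall m\geq K.
\ee
\item[(H2)] (The Hamiltonian) The map $H:\T^d\times\R^d\to\R$ is continuous, and it is convex and differentiable in the second variable. There are $r>1$ and $C_0\geq1$ such that
\be\label{HypH}
C_0^{-1}|\xi|^r-C_0\leq H(x,\xi)\leq C_0|\xi|^r+C_0.
\ee
\item[(H3)] (The boundary data) The map $\phi_T$ is continuous on $\T^d$, and $m_0\in L^\infty(\T^d)$ is a probability density.
\end{itemize}
For the H\"older estimates, and only for them, we use one of the following conditions.
\begin{itemize}
\item[(G1)] There are $C,N>0$ such that $f(x,m)\leq C(1+m)^N$.
\item[(G2)] There is $\Gamma\geq1$ such that $f\big(x,(1+f(x,m)^{-1/2})m\big)\leq\Gamma f(x,m)$ whenever $f(x,m)\geq\Gamma$.
\end{itemize}
A constant is called \emph{universal} if it depends only on $d$, $r$, $C_0$ and $K$.

Let us compare these conditions with those of \cite{C}. The bound
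\be\label{power}
C^{-1}m^{q-1}-C\leq f(x,m)\leq Cm^{q-1}+C
\ee
assumed there implies \eqref{Hypf}, (G1) and (G2), whatever $q>1$. Indeed (G2) holds as soon as $f(x,2m)\leq Cf(x,m)$ for large $m$. So the data of \cite{C} satisfy all our assumptions. The couplings $e^{a(x)m}-1$, with $a$ continuous and positive, and $\exp(e^m)-e$ satisfy (H1) and (G2). The coupling $\ln(1+m)$ satisfies (H1), (G1) and (G2).

Let $g(x,\cdot)$ be the inverse of $f(x,\cdot)$, extended by $0$ on $(-\infty,0]$. The map $g$ is continuous. We set
\[
F(x,m)=\int_0^mf(x,\mu)\,d\mu,\qquad F^*(x,a)=\sup_{m\geq0}\{am-F(x,m)\}=\int_0^{a_+}g(x,b)\,db.
\]
Then $F^*(x,\cdot)$ is convex, nondecreasing and of class $C^1$. It vanishes on $(-\infty,0]$, and it is strictly convex and strictly increasing on $[0,+\infty)$. Let $\bar f(R)=\max_xf(x,R)$. Since $g(x,a)\geq R$ for $a\geq\bar f(R)$, we have
\be\label{superlin}
F^*(x,a)\geq R\,(a-\bar f(R))_+\qquad\forall R\geq0.
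\ee
Applying \eqref{Hypf} to $m=g(x,a)\vee K$ gives $g(y,a)\leq K(g(x,a)\vee K)$. Therefore
\be\label{compF}
F^*(y,a)\leq KF^*(x,a)+K^2a_+
\ee
and, with $a_0:=1+\bar f(K+2\|m_0\|_\infty)$,
\be\label{compg}
g(x,a)\geq2\|m_0\|_\infty\quad\text{and}\quad g(y,a)\leq Kg(x,a)\qquad\forall x,y\in\T^d,\ \forall a\geq a_0.
\ee
The Lagrangian $L(x,v)=\sup_\xi\{-\langle v,\xi\rangle-H(x,\xi)\}$ is continuous and satisfies
\be\label{growthL}
C^{-1}|v|^{r'}-C_0\leq L(x,v)\leq C|v|^{r'}+C_0.
\ee

\section{The optimal control of the HJ equation}\label{sec:opti}

In this section we set up the minimization problem and show that it has a largest solution.

\subsection{The relaxed problem}

Let $\cX$ be the set of maps $\psi\in BV(\Omega)$ such that $D\psi\in L^r(\Omega)$ and $\partial_t\psi^s\geq0$. For $\psi\in\cX$ we set
\[
\alpha[\psi]=-\partial_t\psi^{ac}+H(x,D\psi),\qquad J(\psi)=\iint F^*(x,\alpha[\psi])\in[0,+\infty].
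\]
If $\psi\in BV$, $D\psi\in L^r$ and $\beta\in L^1$, the distributional inequality $-\partial_t\psi+H(x,D\psi)\leq\beta$ means exactly that $\psi\in\cX$ and $\alpha[\psi]\leq\beta$ a.e.

Let $\psi\in\cX$. By the slicing theory of BV functions \cite[Section 3.11]{AFP}, for a.e.\ $x$ the map $\psi(\cdot,x)$ has bounded variation, its derivative has a nonnegative singular part, and its a.e.\ derivative is $\partial_t\psi^{ac}(\cdot,x)$. We always use the representative which is right continuous on $[0,T)$ and left continuous at $T$, so that $\psi(0)$ and $\psi(T)$ are the traces. For a.e.\ $x$ and all $0\leq t\leq t'\leq T$,
\be\label{slice}
\psi(t,x)-\psi(t',x)\leq-\int_t^{t'}\partial_t\psi^{ac}(\cdot,x)\leq\int_t^{t'}\big(\alpha[\psi](\cdot,x)+C_0\big).
\ee
The following facts are consequences of this description and of the chain rule in $W^{1,1}(\T^d)$.
\begin{itemize}
\item[(P1)] The set $\cX$ is stable under $\vee$, $\wedge$ and the addition of Lipschitz functions. The derivatives $\partial_t\psi_i^{ac}$ and $D\psi_i$ of two elements $\psi_1,\psi_2$ agree a.e.\ in $\{\psi_1=\psi_2\}$. In particular
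\[
J(\psi_1\vee\psi_2)+J(\psi_1\wedge\psi_2)=J(\psi_1)+J(\psi_2).
\]
\item[(P2)] Gluing two functions of this class along a time slice gives an element of $\cX$, provided that the jump across the slice is nonnegative.
\item[(P3)] If $\psi_1,\psi_2\in\cX$ and $\eta:[0,T]\to[0,1]$ is Lipschitz, then $\psi=(1-\eta)\psi_1+\eta\psi_2\in\cX$ and, by convexity of $H$,
\[
\alpha[\psi]\leq(1-\eta)\alpha[\psi_1]+\eta\,\alpha[\psi_2]-\eta'(\psi_2-\psi_1).
\]
\end{itemize}
We consider the problem
\be\label{PB}
\inf_{\psi\in\cK}\cA(\psi),\qquad \cA(\psi)=J(\psi)-\int m_0\psi(0),\qquad \cK=\{\psi\in\cX:\ \psi(T)\leq\phi_T,\ J(\psi)<+\infty\}.
\ee
This is the relaxed problem of \cite{C,CG}, in which the control has been eliminated.

\subsection{Existence of a maximal minimizer}

\begin{Proposition}\label{prop:max}
Problem \eqref{PB} has a minimizer $\phi$ such that $\psi\leq\phi$ a.e.\ for every minimizer $\psi$. In particular,
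\be\label{maximal}
\psi\in\cK,\quad\psi\geq\phi,\quad J(\psi)\leq J(\phi)\qquad\Longrightarrow\qquad\psi=\phi.
\ee
\end{Proposition}

The proof rests on a compactness property, which is used again in section \ref{sec:cont}.

\begin{Lemma}\label{lem:compact}
Let $\psi_n\in\cK$ satisfy $\psi_n\geq-C$ and $J(\psi_n)\leq C$. Along a subsequence, $\psi_n$ converges in $L^1$ to some $\psi\in\cK$, with $J(\psi)\leq\liminf J(\psi_n)$ and $\cA(\psi)\leq\liminf\cA(\psi_n)$.
\end{Lemma}

\begin{proof}
By \eqref{superlin}, the functions $\beta_n=\alpha[\psi_n]_+$ are uniformly integrable. By \eqref{slice},
\be\label{upper}
\psi_n(t,x)\leq\phi_T(x)+\int_t^T(\beta_n(\cdot,x)+C_0),
\ee
so that $(\psi_n)$ is bounded in $L^1$. The measure $\partial_t\psi_n$ is larger than $C_0^{-1}|D\psi_n|^r-C_0-\beta_n$, and its total mass $\int(\psi_n(T)-\psi_n(0))$ is bounded above. Hence $(D\psi_n)$ is bounded in $L^r$ and $(\psi_n)$ is bounded in $BV$. Along a subsequence, $\psi_n\to\psi$ in $L^1$, $D\psi_n\rightharpoonup D\psi$ in $L^r$ and $\beta_n\rightharpoonup\beta$ in $L^1$. By convexity, $-\partial_t\psi+H(x,D\psi)\leq\beta$ in the sense of distributions, and
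$J(\psi)\leq\iint F^*(x,\beta)\leq\liminf J(\psi_n)$.
Inequality \eqref{upper} passes to the limit and gives $\psi(T)\leq\phi_T$. Finally, \eqref{slice} implies that
\[
\int m_0\psi_n(0)\leq\frac1h\int_0^h\!\!\int m_0\psi_n+\int_0^h\!\!\int m_0(\beta_n+C_0).
\]
Letting $n\to+\infty$ and then $h\to0$, we get $\limsup\int m_0\psi_n(0)\leq\int m_0\psi(0)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:max}]
By \eqref{slice}, and by \eqref{superlin} with $R=2\|m_0\|_\infty$, we have $\cA\geq J/2-C$ on $\cK$. The function $\underline\psi=\min\phi_T-C_0(T-t)$ belongs to $\cK$ and satisfies $\alpha[\underline\psi]\leq0$. Thus $\cA(\psi\vee\underline\psi)\leq\cA(\psi)$ for all $\psi\in\cK$. By Lemma \ref{lem:compact}, the set of minimizers which lie above $\underline\psi$ is nonempty and compact in $L^1$. Let $\phi$ be an element of this set with largest integral over $\Omega$. If $\psi$ is a minimizer, so is $\phi\vee\psi$ by (P1), and therefore $\psi\leq\phi$. A function $\psi$ as in \eqref{maximal} satisfies $\cA(\psi)\leq\cA(\phi)$, so it is a minimizer and equals $\phi$.
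\end{proof}

\emph{From now on $\phi$ denotes the maximal minimizer, and $\alpha:=\alpha[\phi]_+\in L^1(\Omega)$.} As long as $\phi$ is not known to be continuous, the next lemma replaces \eqref{CondSup}.

\begin{Lemma}\label{lem:barrier}
Let $\ell$ be a Lipschitz function on $Q\subset\Omega$ such that $\alpha[\ell]\leq0$ a.e. Then $\ell\leq\phi$ a.e.\ in $Q$ in each of the following cases:
\begin{itemize}
\item[(i)] $Q=\Omega$ and $\ell(T)\leq\phi_T$;
\item[(ii)] $Q=(t_1,t_2)\times B$ is a cylinder, and $\ell\leq\phi$ a.e.\ near $\{t_2\}\times\overline B$ and near $[t_1,t_2]\times\partial B$.
\end{itemize}
\end{Lemma}

\begin{proof}
Let $\psi=\phi\vee\ell$ in $Q$ and $\psi=\phi$ elsewhere. In case (ii) with $t_1>0$, the jump of $\psi$ at time $t_1$ is nonnegative. So $\psi\in\cK$ and $J(\psi)\leq J(\phi)$ by (P1) and (P2), and \eqref{maximal} applies.
\end{proof}

\section{Continuity of the maximal minimizer}\label{sec:cont}

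This section contains the core of the paper, which is the following statement.

\begin{Proposition}\label{prop:cont}
The map $\phi$ is continuous on $[0,T]\times\T^d$, with $\phi(T)=\phi_T$, and it satisfies \eqref{CondSup} in the viscosity sense. If $\phi_T$ is Lipschitz continuous and (G1) or (G2) holds, there are $\nu\in(0,1)$ and $C>0$ such that
\be\label{holder}
|\phi(t,x)-\phi(t',y)|\leq C\big(|x-y|^\nu+|t-t'|^{\nu/r}\big)\qquad\text{on }[0,T]\times\T^d.
\ee
If $\phi_T$ is Lipschitz continuous and (G2) holds, then $\nu$ is universal and, for each $\gamma\in(0,1)$,
\be\label{almostlip}
\phi(t,x)-\phi(t',x)\leq C_\gamma(t'-t)^\gamma\qquad\text{for }0\leq t\leq t'\leq T,\ x\in\T^d.
\ee
\end{Proposition}

The proof is completed at the end of subsection \ref{subsec:osc}.

\subsection{Comparison with Lipschitz functions}

We begin with two classical tools. Let $z\geq0$ be a compactly supported BV function on $\R\times\R^d$. Gagliardo's inequality $\|z\|_{(d+1)/d}^{d+1}\leq\|\partial_tz\|\,\|Dz\|^d$ and H\"older's inequality give
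\be\label{sob}
\|z\|_1^{d+1}\leq|\{z>0\}|\ \|\partial_tz\|\,\|Dz\|^d.
\ee
On $\R\times\T^d$, multiplying the periodic extension of $z$ by a cut-off function gives instead
\be\label{sobT}
\|z\|_1^{d+1}\leq C_d\,|\{z>0\}|\ \|\partial_tz\|\,\big(\|Dz\|+\|z\|_1\big)^d.
\ee
The second tool is Stampacchia's lemma. If $z\geq0$ is integrable and $b>0$, then
\be\label{stamp}
\|(z-k)_+\|_1\leq b\,|\{z>k\}|^{\frac{d+2}{d+1}}\quad\forall k\geq0\qquad\Longrightarrow\qquad\|z\|_\infty\leq(d+2)\,b\,|\{z>0\}|^{\frac1{d+1}}.
\ee
Indeed $y(k)=\|(z-k)_+\|_1$ satisfies $-y'\geq(y/b)^{(d+1)/(d+2)}$, and it is enough to integrate this inequality.

\begin{Lemma}\label{lem:local}
Let $Q\subset\Omega$ be a cylinder, let $\Lambda\geq a_0$, and let $\ell$ be a Lipschitz function on $Q$ with $|\partial_t\ell|+|D\ell|^r\leq\Lambda$. Let $z$ be either $(\phi-\ell)_+$ or $(\ell-\phi)_+$. Assume that $z$ vanishes near $\partial Q$, and set $E=\{z>0\}$. Then, for a universal constant $C$,
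\be\label{cacc}
\|\partial_tz\|+\iint_E|D\phi|^r\leq C\Lambda|E|
\ee
and
\be\label{supest}
\|z\|_\infty\leq C\big(\Lambda^{1+d/r}|E|\big)^{\frac1{d+1}}.
\ee
\end{Lemma}

\begin{proof}
We have $\alpha[\ell]\leq\Lambda':=2C_0\Lambda$. The function equal to $\ell$ in $E$ and to $\phi$ elsewhere belongs to $\cK$ and has the same traces as $\phi$. By minimality, $\iint_EF^*(x,\alpha)\leq\iint_EF^*(x,\Lambda')$. By convexity, $\iint_Eg(x,\Lambda')(\alpha-\Lambda')\leq0$. Then \eqref{compg} gives $\iint_E\alpha\leq K\Lambda'|E|$.

Let $\tilde z=(\phi-\ell){\bf 1}_E$, which is $z$ or $-z$. By (P1),
\[
\partial_t\tilde z\geq{\bf 1}_E\big(C_0^{-1}|D\phi|^r-C_0-\alpha-\Lambda\big).
\]
The measure $\partial_t\tilde z$ has total mass zero, so its total variation is twice the mass of its negative part. This proves \eqref{cacc}. By H\"older's inequality, $\|Dz\|\leq C\Lambda^{1/r}|E|$, and \eqref{sob} yields $\|z\|_1^{d+1}\leq C\Lambda^{1+d/r}|E|^{d+2}$. Replacing $\ell$ by $\ell+k$ in the first case and by $\ell-k$ in the second, we get the same inequality for $(z-k)_+$, for each $k\geq0$. So \eqref{supest} follows from \eqref{stamp}.
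\end{proof}

\subsection{Behavior near the terminal time}

For $\lambda\geq0$ let
\[
c(\lambda)=\esssup_{(t,x)\in\Omega}\big(|\phi(t,x)-\phi_T(x)|-\lambda(T-t)\big)_+.
\]

\begin{Lemma}\label{lem:terminal}
The map $\phi$ is bounded, and $c(\lambda)\to0$ as $\lambda\to+\infty$. If $\phi_T$ is Lipschitz continuous, then $c(\lambda)=O(\lambda^{-\kappa})$ for some $\kappa>0$ under (G1), and for every $\kappa>0$ under (G2).
\end{Lemma}

\begin{proof}
Given $\ep>0$, we fix a Lipschitz function $\varphi$ on $\T^d$ with $\phi_T\leq\varphi\leq\phi_T+\ep$. If $\phi_T$ is Lipschitz, we take $\varphi=\phi_T$ and $\ep=0$. Let $C_1=C_0(1+\|D\varphi\|_\infty^r)$. By Lemma \ref{lem:barrier},
\be\label{lowerT}
\phi\geq\varphi-\ep-C_1(T-t).
\ee
We turn to the upper bound. Let $\lambda\geq a_0+4C_1$ and $k\geq0$, and set
\[
\ell=\varphi+k+\lambda(T-t),\qquad z=(\phi-\ell)_+,\qquad E=\{z>0\}.
\]
When $k=0$ we write $E_\lambda$ for $E$. In this proof $C$ may depend on the data and on $\varphi$, but not on $\lambda$ or $k$.

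\smallskip
\noindent\emph{Step 1: an energy estimate.} We have $z\in\cX$, $z(T)=0$ and
\be\label{dtz}
-\partial_tz^{ac}\leq{\bf 1}_E\big(\alpha-H(x,D\phi)-\lambda\big).
\ee
By \eqref{slice} it follows that, for a.e.\ $x$,
\be\label{alongx}
z(0,x)+\int_0^T{\bf 1}_E\big(C_0^{-1}|D\phi|^r+\lambda-C_0\big)\,dt\leq\int_0^T{\bf 1}_E\,\alpha\,dt.
\ee
As $C_0\leq\lambda/4$, a first consequence is
\be\label{weak11}
\lambda|E|\leq2\iint_E(\alpha-\lambda/4)_+.
\ee
Let $\Lambda=\lambda+C_1$, so that $\alpha[\ell]\leq\Lambda\leq2\lambda$. We set
\[
\bar m(x)=g(x,\Lambda),\qquad\mathcal D=F^*(x,\alpha)-F^*(x,\Lambda)-\bar m(x)(\alpha-\Lambda)\geq0.
\]
By \eqref{compg}, $m_0\leq\bar m/2$. So the inequality $\cA(\phi)\leq\cA(\phi\wedge\ell)$ implies that
\be\label{minT}
\iint_E\mathcal D+\iint_E\bar m\,\alpha\leq\Lambda\iint_E\bar m+\frac12\int\bar m\,z(0).
\ee
Since $\bar m$ does not depend on time, we can multiply \eqref{alongx} by $\bar m(x)$, integrate in $x$, and insert the result in \eqref{minT}. The terms of order $\lambda$ cancel:
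\[
\iint_E\mathcal D+\frac12\int\bar m\,z(0)+C_0^{-1}\iint_E\bar m|D\phi|^r\leq(C_0+C_1)\iint_E\bar m.
\]
We now use $\max\bar m\leq K\min\bar m$, first in this inequality and then in \eqref{minT}. We obtain
\be\label{energyT}
\iint_E\Big(\frac{\mathcal D}{\bar m}+|D\phi|^r\Big)+\int z(0)\leq C|E|,\qquad\iint_E\alpha\leq C\lambda|E|.
\ee

\smallskip
\noindent\emph{Step 2: a pointwise bound.} We extend $z$ by $0$ to $\R\times\T^d$. The extension has no negative jump at $t=0$ or at $t=T$. So the negative part of $\partial_tz$ is at most $\alpha{\bf 1}_E$, by \eqref{dtz}. Then \eqref{energyT} gives $\|\partial_tz\|\leq C\lambda|E|$ and $\|Dz\|\leq C|E|$. If $|E|>0$, it follows from \eqref{sobT} that $y=\|z\|_1/|E|$ satisfies
\[
y^{d+1}\leq C\lambda|E|(1+y)^d.
\]
By \eqref{weak11}, $\lambda|E|\leq2\|\alpha\|_1$. Hence $y\leq C$, and then $y\leq C(\lambda|E|)^{1/(d+1)}$. As $k\geq0$ is arbitrary, \eqref{stamp} shows that
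$\phi\leq\varphi+\lambda(T-t)+C(\lambda|E_\lambda|)^{1/(d+1)}$.
In view of \eqref{lowerT}, $\phi$ is bounded and
\be\label{clambda}
c(\lambda)\leq\ep+C(\lambda|E_\lambda|)^{\frac1{d+1}}.
\ee

\smallskip
\noindent\emph{Step 3: decay of $\lambda|E_\lambda|$.} By \eqref{weak11} and \eqref{superlin}, $\lambda|E_\lambda|\leq2J(\phi)/R$ as soon as $\lambda\geq4\bar f(R)$. So $\limsup_{\lambda\to+\infty}c(\lambda)\leq\ep$, which proves the first claim. Under (G1) we can take $R$ of order $\lambda^{1/N}$. When $\ep=0$ this gives $\kappa=1/(N(d+1))$.

Assume finally (G2), and let $\lambda\geq\Gamma$. Then $g(x,\Gamma\Lambda)\geq(1+\Lambda^{-1/2})\bar m(x)$, and therefore
\[
\mathcal D=\int_\Lambda^\alpha(g(x,b)-\bar m)\,db\geq\Lambda^{-1/2}\,\bar m\,(\alpha-\Gamma\Lambda)_+.
\]
We apply \eqref{weak11} with $8\Gamma\lambda$ in place of $\lambda$. Using $E_{8\Gamma\lambda}\subset E_\lambda$ and \eqref{energyT}, we find
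\[
8\Gamma\lambda\,|E_{8\Gamma\lambda}|\leq2\iint_{E_\lambda}(\alpha-2\Gamma\lambda)_+\leq C\lambda^{1/2}|E_\lambda|.
\]
So for each $n$ we have $|E_{8\Gamma\lambda}|\leq(8\Gamma)^{-n}|E_\lambda|$ when $\lambda$ is large. Since $|E_\lambda|$ is nonincreasing in $\lambda$, this implies $|E_\lambda|=O(\lambda^{-n})$. We conclude by \eqref{clambda}.
\end{proof}

\subsection{A one-sided estimate in time}

We now show that the bound at the terminal time holds between any two times. Let $\lambda_0=2a_0+C_0$.

\begin{Lemma}\label{lem:shift}
Let $\lambda\geq\lambda_0$. For a.e.\ $x$ and all $0\leq t\leq t'\leq T$,
\[
\phi(t,x)\leq\phi(t',x)+c(\lambda)+\lambda(t'-t).
\]
\end{Lemma}

\begin{proof}
We write $c=c(\lambda)$. For $h\in(0,T)$ we set $\phi^h(t,x)=\phi(t+h,x)+c+\lambda h$ if $t<T-h$, and $\phi^h=+\infty$ otherwise. Let
\[
\tilde\phi=\phi\wedge\inf_{h\in\mathbb Q\cap(0,T)}\phi^h,\qquad z=\phi-\tilde\phi.
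\]
The function $z$ is nonnegative and bounded. We have to show that it vanishes.

\smallskip
\noindent\emph{Step 1: exchange with a translate.} Let $\psi\in\cK$ be bounded, with $\psi\leq\phi$. We define
\[
R_h\psi(t,x)=\left\{\begin{array}{ll}\phi(t,x)&\text{if }t<h,\\
\phi(t,x)\vee\big(\psi(t-h,x)-c-\lambda h\big)&\text{if }t\geq h.\end{array}\right.
\]
The jump of $\psi\wedge\phi^h$ at time $T-h$ and the jump of $R_h\psi$ at time $h$ are nonnegative, so both functions belong to $\cX$. Since $\psi(t,\cdot)\leq\phi_T+c+\lambda(T-t)$, the terminal trace of $R_h\psi$ is at most $\phi_T$. The function $\psi\wedge\phi^h$ differs from $\psi$ on $G=\{\phi^h<\psi\}$, while $R_h\psi$ differs from $\phi$ on $G+(h,0)$. As $H$ and $F^*$ do not depend on time, (P1) gives
\be\label{exchange}
J(\psi\wedge\phi^h)+J(R_h\psi)=J(\psi)+J(\phi).
\ee
In particular both functions are in $\cK$. Since $R_h\psi(0)=\phi(0)$, minimality gives $J(R_h\psi)\geq J(\phi)$, whence $J(\psi\wedge\phi^h)\leq J(\psi)$.

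We iterate this inequality along an enumeration of $\mathbb Q\cap(0,T)$ and pass to the limit by Lemma \ref{lem:compact}. We obtain $\psi\wedge\tilde\phi\in\cK$ and $J(\psi\wedge\tilde\phi)\leq J(\psi)$. So $\tilde\phi\in\cK$ and
\be\label{supermin}
J(\tilde\phi)\leq J(\psi)\qquad\text{for all }\psi\in\cK\text{ with }\tilde\phi\leq\psi\leq\phi.
\ee

\smallskip
\noindent\emph{Step 2: the slope of $\tilde\phi$ in $\{z>0\}$.} Fix $x$ outside a null set. Let $u(t)=\phi(t,x)+\lambda t$ and $u_*(t)=\inf_{[t,T)}u$. By right continuity of $u$,
\[
\tilde\phi(t,x)+\lambda t=u(t)\wedge(u_*(t)+c)\qquad\forall t\in[0,T).
\]
If $z(t,x)>0$, there is $\ep>0$ such that $u>u_*(t)+c+\ep$ on $[t,t+\ep]$. Then $u_*$ and $u\wedge(u_*+c)$ are constant on this interval. Thus $\partial_t\tilde\phi^{ac}=-\lambda$ a.e.\ in $\{z>0\}$, and
\be\label{slope}
\alpha[\tilde\phi]\geq\lambda-C_0\geq2a_0\qquad\text{a.e.\ in }\{z>0\}.
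\ee

\smallskip
\noindent\emph{Step 3: the initial time.} Let $\tau\in(0,T)$, $\eta(t)=(t/\tau)\wedge1$ and $\psi=\tilde\phi+\ep\eta z$, with $\ep\in(0,1)$. By (P3),
\[
\alpha[\psi]\leq b-\ep\eta'z,\qquad\text{where }b=(1-\ep\eta)\alpha[\tilde\phi]+\ep\eta\alpha.
\]
If $\ep$ is small enough, \eqref{slope} shows that $b-\ep\eta'z\geq a_0$ a.e.\ in $\{z>0\}$. By \eqref{compg} and convexity we then have, a.e.\ in $\Omega$,
\begin{align*}
F^*(x,\alpha[\psi])&\leq F^*(x,b)-2\|m_0\|_\infty\ep\eta'z\\
&\leq(1-\ep\eta)F^*(x,\alpha[\tilde\phi])+\ep\eta F^*(x,\alpha)-2\|m_0\|_\infty\ep\eta'z.
\end{align*}
We integrate and use \eqref{supermin}:
\[
\frac{2\|m_0\|_\infty}{\tau}\int_0^\tau\!\!\int z\leq\iint\eta\,\big(F^*(x,\alpha)-F^*(x,\alpha[\tilde\phi])\big).
\]
Letting $\tau\to0$ and recalling that $\cA(\phi)\leq\cA(\tilde\phi)$, we get
\[
2\|m_0\|_\infty\int z(0)\leq J(\phi)-J(\tilde\phi)\leq\int m_0\,z(0).
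\]
Therefore $z(0)=0$ and $J(\tilde\phi)=J(\phi)$.

\smallskip
\noindent\emph{Step 4: conclusion.} Let $h\in\mathbb Q\cap(0,T)$. By \eqref{supermin}, $J(\phi\wedge\phi^h)\geq J(\tilde\phi)=J(\phi)$. So \eqref{exchange} with $\psi=\phi$ gives $J(R_h\phi)\leq J(\phi)$. As $R_h\phi\geq\phi$, \eqref{maximal} implies that $R_h\phi=\phi$, that is, $\phi\leq\phi^h$ a.e. The statement follows from our choice of representative.
\end{proof}

We summarize the last two lemmas by means of the function
\[
\sigma(h)=\inf_{\lambda\geq\lambda_0}\{c(\lambda)+\lambda h\}+\sup_{|x-y|\leq h}|\phi_T(x)-\phi_T(y)|.
\]
It is nondecreasing, $\sigma(h)\geq h$, and $\sigma(h)\to0$ as $h\to0$. For a.e.\ $x$ we have
\begin{align}
\phi(t,x)&\leq\phi(t',x)+\sigma(t'-t)&&\text{if }0\leq t\leq t'\leq T,\label{onesided}\\
|\phi(t,x)-\phi_T(y)|&\leq\sigma(h)&&\text{if }T-t\leq h\text{ and }|x-y|\leq h.\label{nearT}
\end{align}
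If $\phi_T$ is Lipschitz and $c(\lambda)=O(\lambda^{-\kappa})$, the choice $\lambda=h^{-1/(1+\kappa)}$ gives
\be\label{sigmapower}
\sigma(h)=O\big(h^{\kappa/(1+\kappa)}\big)\qquad\text{as }h\to0.
\ee

\subsection{Decay of the oscillation}\label{subsec:osc}

In this subsection all balls are centered at a point $x_0\in\T^d$. We first turn a bound in measure, valid during a long time, into a pointwise bound.

\begin{Lemma}\label{lem:expansion}
There is a universal $\delta\in(0,1/4]$ with the following property. Let $0<\rho\leq1/16$ and $\omega\geq a_0\rho/\delta$, and set
\be\label{deftau}
\tau=(\delta\omega)^{1-r}\rho^r.
\ee
Let $Q=(t_1,t_1+5\tau)\times B_{4\rho}\subset\Omega$, and let $w$ be $\phi-\mu$ or $\mu-\phi$ for some $\mu\in\R$. Assume that $w\geq0$ a.e.\ in $Q$ and that
\[
|\{x\in B_{2\rho}:\ w(t,x)\geq\omega/4\}|\geq|B_{2\rho}|/2\qquad\text{for a.e.\ }t\in(t_1,t_1+5\tau).
\]
Then $w\geq\delta\omega/2$ a.e.\ in $(t_1+2\tau,t_1+3\tau)\times B_\rho$.
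\end{Lemma}

\begin{proof}
We look for $\delta$ of the form $2^{-n-2}$. The constants $C$ below are universal and do not depend on $n$. Let
\[
k_j=2^{-j-2}\omega,\qquad Q'=(t_1+\tau,t_1+4\tau)\times B_{2\rho},\qquad S_j=Q'\cap\{w<k_j\}.
\]
For $j\leq n$ we have $k_j\geq\delta\omega$, so that $k_j/\tau\leq(k_j/\rho)^r$ and $a_0\leq(k_j/\rho)^r$. Let $\zeta$ be a cut-off function with compact support in $Q$, equal to $1$ on $Q'$, with $|\partial_t\zeta|\leq2/\tau$ and $|D\zeta|\leq2/\rho$. Lemma \ref{lem:local} applies to $z=(k_j\zeta-w)_+$ with $\Lambda=C(k_j/\rho)^r$, and gives
\[
\iint_{S_j}|Dw|^r\leq C(k_j/\rho)^r|Q|.
\]
For a.e.\ $t$, the function $(k_j-w(t,\cdot))_+\wedge k_{j+1}$ vanishes on half of $B_{2\rho}$, and it equals $k_{j+1}$ where $w<k_{j+1}$. We apply Poincar\'e's inequality to it, integrate in time, and use H\"older's inequality:
\[
k_{j+1}|S_{j+1}|\leq C\rho\iint_{S_j\setminus S_{j+1}}|Dw|\leq Ck_j|Q|^{1/r}|S_j\setminus S_{j+1}|^{1/r'}.
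\]
Dividing by $k_{j+1}$, raising to the power $r'$ and summing over $j<n$, we obtain $|S_n|\leq Cn^{-1/r'}|Q|$.

Let now $\tilde\zeta$ be a cut-off function with compact support in $Q'$, equal to $1$ on $(t_1+2\tau,t_1+3\tau)\times B_\rho$, with the same bounds as $\zeta$. We apply \eqref{supest} to $z=(k_n\tilde\zeta-w)_+$, which vanishes outside $S_n$. By \eqref{deftau}, $(k_n/\rho)^{r+d}|Q|=Ck_n^{d+1}$. Hence
\[
\|z\|_\infty\leq C\big((k_n/\rho)^{r+d}|S_n|\big)^{\frac1{d+1}}\leq Cn^{-\frac1{r'(d+1)}}k_n.
\]
For a universal $n$, the right-hand side is at most $k_n/2=\delta\omega/2$.
\end{proof}

Given $t_0\in[0,T)$, and with $\tau$ as in \eqref{deftau}, we set
\[
Q(\rho,\omega)=\big((t_0,t_0+10\tau)\times B_{4\rho}\big)\cap\Omega,\qquad Q^-(\rho,\omega)=\big((t_0,t_0+2\tau)\times B_{\rho/2}\big)\cap\Omega.
\]
These cylinders only extend into the future of $t_0$, so the initial time needs no special treatment.

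\begin{Lemma}\label{lem:osc}
There are a universal $\theta\in(0,1/2)$ and a constant $A$, depending only on $d,r,C_0,K$ and $a_0$, such that, if $0<\rho\leq1/16$ and $\omega\geq A\sigma(\rho)$, then
\[
\osc_{Q(\rho,\omega)}\phi\leq\omega\qquad\Longrightarrow\qquad\osc_{Q^-(\rho,\omega)}\phi\leq(1-\theta)\omega.
\]
\end{Lemma}

\begin{proof}
We choose a universal $\delta_1\in(0,\delta/2]$ with $128\,C_0(\delta_1/\delta)^{r-1}\leq1$, and we set $\theta=\delta_1/8$. We then choose $A$ such that $\delta_1A\geq4a_0$ and $(\delta A)^{r-1}\geq10$. As $\omega\geq A\sigma(\rho)\geq A\rho$, we have
\[
\delta_1\omega\geq a_0\rho,\qquad10\tau\leq\rho,\qquad\sigma(10\tau)\leq\sigma(\rho)\leq\delta\omega/4.
\]
If $t_0+10\tau>T$, then \eqref{nearT} bounds the oscillation in $Q^-(\rho,\omega)$ by $2\sigma(\rho)\leq\omega/2$. So we assume that $t_0+10\tau\leq T$. Let $\mu$ be the essential infimum of $\phi$ in $Q(\rho,\omega)$, and let $t_*=t_0+5\tau$.

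\smallskip
\noindent\emph{First case: $\phi(t_*,\cdot)\leq\mu+\omega/2$ on at least half of $B_{2\rho}$.} By \eqref{onesided}, $w=\mu+\omega-\phi$ is at least $\omega/4$ on the same subset of $B_{2\rho}$ at all times in $(t_0,t_*)$. Lemma \ref{lem:expansion} with $t_1=t_0$ gives $\phi\leq\mu+\omega-\delta\omega/2$ in $(t_0+2\tau,t_0+3\tau)\times B_\rho$. Using \eqref{onesided} again, we get $\phi\leq\mu+\omega-\delta\omega/4$ in $Q^-(\rho,\omega)$.

\smallskip
\noindent\emph{Second case: $\phi(t_*,\cdot)>\mu+\omega/2$ on at least half of $B_{2\rho}$.} By \eqref{onesided}, $w=\phi-\mu$ is at least $\omega/4$ on the same subset at all times in $(t_*,t_*+5\tau)$. Lemma \ref{lem:expansion} with $t_1=t_*$ gives $\phi\geq\mu+\delta\omega/2$ in $(t_0+7\tau,t_0+8\tau)\times B_\rho$. In the cylinder $(t_0,t_0+8\tau)\times B_\rho$ we consider
\[
\ell(t,x)=\mu+\delta_1\omega\Big(\frac34-\frac{|x-x_0|}\rho\Big)-2C_0\Big(\frac{\delta_1\omega}\rho\Big)^r(t_0+8\tau-t).
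\]
Since $\delta_1\omega\geq\rho$, we have $\alpha[\ell]\leq0$. Moreover $\ell\leq\mu\leq\phi$ near the lateral boundary, and $\ell\leq\mu+\delta\omega/2\leq\phi$ near $\{t=t_0+8\tau\}$. By Lemma \ref{lem:barrier}, $\phi\geq\ell$. So, in $Q^-(\rho,\omega)$,
\[
\phi\geq\mu+\frac{\delta_1\omega}4-16\,C_0\Big(\frac{\delta_1}\delta\Big)^{r-1}\delta_1\omega\geq\mu+\theta\omega.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cont}]
Let $\rho_j=8^{-j}/16$ and
\[
\omega_0=\big(\osc_\Omega\phi\big)\vee A\sigma(\rho_0),\qquad\omega_{j+1}=\big((1-\theta)\omega_j\big)\vee A\sigma(\rho_{j+1}),\qquad\tau_j=(\delta\omega_j)^{1-r}\rho_j^r.
\]
The sequence $(\omega_j)$ is nonincreasing and tends to $0$. Since $\omega_{j+1}\geq\omega_j/2$, we have $\tau_{j+1}\leq2^{r-1}8^{-r}\tau_j\leq\tau_j/8$, so that $Q(\rho_{j+1},\omega_{j+1})\subset Q^-(\rho_j,\omega_j)$. By Lemma \ref{lem:osc} and induction,
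\[
\osc_{Q(\rho_j,\omega_j)}\phi\leq\omega_j\qquad\text{for all }j\text{ and all }(t_0,x_0)\in[0,T)\times\T^d.
\]
Hence $\phi$ has a uniformly continuous representative in $\Omega$. It extends to $[0,T]\times\T^d$, and $\phi(T)=\phi_T$ by \eqref{nearT}.

Assume that $\phi_T$ is Lipschitz. By Lemma \ref{lem:terminal} and \eqref{sigmapower}, $\sigma(h)=O(h^\gamma)$ for some $\gamma\in(0,1)$ under (G1), and for every $\gamma\in(0,1)$ under (G2). By induction, $\omega_j\leq C\rho_j^\nu$ with $\nu=\gamma\wedge\log_8(1/(1-\theta))$. As $\tau_j\geq(\delta\omega_0)^{1-r}\rho_j^r$, we obtain \eqref{holder}. Under (G2), the choice $\gamma=1/2$ makes $\nu$ universal, and \eqref{almostlip} follows from \eqref{onesided}.

Finally, assume that \eqref{CondSup} fails. Then there are a point $P\in\Omega$ and a $C^1$ function $\zeta$ such that $\phi-\zeta$ has a strict local minimum, equal to $0$, at $P$, and $\alpha[\zeta]<0$ near $P$. For small $\ep>0$, Lemma \ref{lem:barrier} applies to $\zeta+\ep$ in a small cylinder around $P$. It gives $\phi(P)\geq\zeta(P)+\ep$, a contradiction.
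\end{proof}

\section{Existence and uniqueness for the MFG system}\label{sec:exuniq}

We now show that the maximal minimizer solves \eqref{MFG}, and that \eqref{CondSup} distinguishes it from all other weak solutions.

\subsection{Weak solutions and main result}

We use the notion of \cite[Definition 4.1]{C}. The only change is that $m\in L^q$ is replaced by $mf(\cdot,m)\in L^1$, which is the same condition when \eqref{power} holds.

\begin{Definition}\label{def:weak}
A weak solution of \eqref{MFG} is a pair $(m,u)\in L^1(\Omega)\times BV(\Omega)$, with $m\geq0$ and $mf(\cdot,m)\in L^1$, such that:
\begin{itemize}
\item[(i)] $u$ is continuous on $[0,T]\times\T^d$, $Du\in L^r$, and the functions $mD_pH(x,Du)$ and $m\big(\partial_tu^{ac}-\langle Du,D_pH(x,Du)\rangle\big)$ are integrable;
\item[(ii)] $u(T)=\phi_T$, $-\partial_tu+H(x,Du)\leq f(x,m)$ in the sense of distributions, and
\[
-\partial_tu^{ac}+H(x,Du)=f(x,m)\qquad\text{a.e.\ in }\{m>0\};
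\]
\item[(iii)] $\partial_tm-\dive(mD_pH(x,Du))=0$ and $m(0)=m_0$ in the sense of distributions;
\item[(iv)] $\displaystyle\iint m\big(\partial_tu^{ac}-\langle Du,D_pH(x,Du)\rangle\big)=\int\phi_T\,dm(T)-\int m_0\,u(0)$.
\end{itemize}
\end{Definition}

In (iv), $m(T)$ is defined because (iii) provides a representative of $t\mapsto m(t)$ which is weakly continuous on $[0,T]$, with values in the probability measures \cite[Lemma 8.1.2]{AGS}. Let $v=-D_pH(x,Du)$. Then $L(x,v)=\langle Du,D_pH(x,Du)\rangle-H(x,Du)$. So, when (ii) holds, the integrand in (iv) equals $-m(f(x,m)+L(x,v))$. By \eqref{growthL}, the last two conditions in (i) then amount to $m|v|^{r'}\in L^1$, and (iv) reads
\be\label{energy}
\int m_0\,u(0)=\int\phi_T\,dm(T)+\iint m\big(f(x,m)+L(x,v)\big).
\ee

\begin{Theorem}\label{theo:main}
Assume (H1), (H2) and (H3).
\begin{itemize}
\item[(a)] System \eqref{MFG} has exactly one weak solution $(m,\phi)$ such that \eqref{CondSup} holds in the viscosity sense. Every weak solution $(m',u)$ satisfies $m'=m$ a.e., $u\leq\phi$, and $u=\phi$ a.e.\ in $\{m>0\}$.
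\item[(b)] If $\phi_T$ is Lipschitz continuous and $f$ satisfies (G1) or (G2), then $\phi$ is H\"older continuous on $[0,T]\times\T^d$.
\item[(c)] If $\phi_T$ is Lipschitz continuous and $f$ satisfies (G2), then the H\"older exponent can be chosen to depend only on $d$, $r$, $C_0$ and $K$, and \eqref{almostlip} holds for every $\gamma\in(0,1)$.
\end{itemize}
\end{Theorem}

In particular, for a Lipschitz terminal cost and a coupling satisfying \eqref{power}, all three conclusions hold for every $d\geq1$, $r>1$ and $q>1$. As the notation suggests, $\phi$ is the maximal minimizer of \eqref{PB}.

\subsection{Existence of a weak solution}

\begin{Proposition}\label{prop:exist}
Let $m=g(\cdot,\alpha)$. Then $(m,\phi)$ is a weak solution of \eqref{MFG}.
\end{Proposition}

We need the following inequality. It is a version of \cite[Lemma 2.7]{CG} in which $f$ has no prescribed growth.

\begin{Lemma}\label{lem:ineq}
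Let $m\geq0$ and $v$ be such that $m$, $mf(\cdot,m)$ and $m|v|^{r'}$ are integrable, and such that $\partial_tm+\dive(mv)=0$, $m(0)=m_0$. Then $m\alpha\in L^1$ and
\[
\int m_0\,\phi(0)\leq\int\phi_T\,dm(T)+\iint m\big(\alpha+L(x,v)\big).
\]
\end{Lemma}

\begin{proof}
We have $F(x,m)\leq mf(x,m)$, so $m\alpha\leq F(x,m)+F^*(x,\alpha)$ is integrable. Let $\chi_\ep$ be an even, nonnegative mollifier in the space variable, and let $m_\ep=\chi_\ep\star m$ and $w_\ep=\chi_\ep\star(mv)$. Then $m_\ep$ is continuous, $w_\ep$ and $Dw_\ep$ belong to $L^{r'}(0,T;L^\infty)$, and $\partial_tm_\ep=-\dive w_\ep$. We apply the product rule in time to $\phi m_\ep$ for a.e.\ $x$, use $\partial_t\phi\geq H(x,D\phi)-\alpha$, and integrate in $x$:
\[
\int m_\ep(0)\phi(0)-\int m_\ep(T)\phi_T\leq\iint m_\ep\alpha+\iint\big(-m_\ep H(x,D\phi)-\langle w_\ep,D\phi\rangle\big).
\]
The left-hand side converges as $\ep\to0$, because $\phi(0)$ and $\phi_T$ are continuous. By definition of $L$, the last integral is at most
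\[
\iint m(t,y)\Big(\int\chi_\ep(x-y)L(x,v(t,y))\,dx\Big)dy\,dt,
\]
which tends to $\iint mL(x,v)$ by \eqref{growthL} and dominated convergence. Finally $\iint m_\ep\alpha=\iint m\,(\chi_\ep\star\alpha)$. By Young's inequality, Jensen's inequality and \eqref{compF},
\[
0\leq m\,(\chi_\ep\star\alpha)\leq F(x,m)+\chi_\ep\star\big(KF^*(\cdot,\alpha)+K^2\alpha\big).
\]
The right-hand side converges in $L^1$, and $\chi_\ep\star\alpha\to\alpha$ in measure. Hence $\iint m_\ep\alpha\to\iint m\alpha$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:exist}]
We have $f(\cdot,m)=\alpha=\alpha[\phi]_+$. With Proposition \ref{prop:cont}, this gives (ii). Let $v=-D_pH(x,D\phi)$. For $\zeta\in C^1([0,T]\times\T^d)$ with $\zeta(T)\leq\phi_T$, the functions $\psi_\ep=\phi+\ep(\zeta-\phi)$, $\ep\in[0,1]$, belong to $\cK$. At a.e.\ point, the map $\ep\mapsto F^*(x,\alpha[\psi_\ep])$ is convex, and its derivative at $0$ is
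\[
-m\big(\partial_t\zeta+\langle v,D\zeta\rangle+f(x,m)+L(x,v)\big).
\]
The difference quotients are integrable and decrease to this derivative as $\ep\downarrow0$. By minimality, their integrals are at least $\int m_0(\zeta(0)-\phi(0))$. By monotone convergence the derivative is integrable, and
\be\label{EL}
\iint m\big(\partial_t\zeta+\langle v,D\zeta\rangle+f(x,m)+L(x,v)\big)\leq\int m_0(\phi(0)-\zeta(0)).
\ee
We first take $\zeta=\zeta_0:=\min\phi_T-(C_0+1)(T-t)$. In view of \eqref{growthL}, we find that $m$, $mf(\cdot,m)$ and $m|v|^{r'}$ are integrable, which proves (i). We next take $\zeta=\zeta_0+k\zeta_1$, with $\zeta_1(T)=0$ and $k\in\R$ arbitrary. This gives
\[
\iint m\big(\partial_t\zeta_1+\langle v,D\zeta_1\rangle\big)+\int m_0\zeta_1(0)=0,
\]
which is (iii). So \eqref{EL} can be rewritten as
\[
\int\zeta(T)\,dm(T)+\iint m\big(f(x,m)+L(x,v)\big)\leq\int m_0\,\phi(0).
\]
Letting $\zeta(T)$ converge uniformly to $\phi_T$ from below, we get one inequality in \eqref{energy}. The other one is Lemma \ref{lem:ineq}.
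\end{proof}

\subsection{Uniqueness of the weak solution}

\begin{Proposition}\label{prop:unique}
If $(m',u)$ is a weak solution of \eqref{MFG}, then $m'=m$ a.e., $u\leq\phi$, and $u=\phi$ a.e.\ in $\{m>0\}$.
\end{Proposition}

\begin{proof}
Let $\alpha'=f(\cdot,m')$. It is integrable, since $\alpha'\leq m'\alpha'+\bar f(1)$. By (ii), $u\in\cX$ and $\alpha[u]_+=\alpha'$. As $F^*(x,\alpha')\leq m'\alpha'$, we have $u\in\cK$. We apply Lemma \ref{lem:ineq} to $m'$ and $-D_pH(x,Du)$, and we subtract \eqref{energy} written for $(m',u)$. This gives $\int m_0(\phi(0)-u(0))\leq\iint m'(\alpha-\alpha')$. Therefore
\[
0\geq\cA(\phi)-\cA(u)\geq\iint\big(F^*(x,\alpha)-F^*(x,\alpha')-g(x,\alpha')(\alpha-\alpha')\big).
\]
The integrand is nonnegative and vanishes only where $\alpha=\alpha'$. So $\alpha'=\alpha$, $m'=m$, and $u$ is a minimizer of \eqref{PB}. In particular $z:=\phi-u\geq0$.

Let $\psi=u+(t/T)z$. By (P3), $\alpha[\psi]\leq\alpha-z/T$. So $\psi\in\cK$ and, as $\psi(0)=u(0)$,
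\[
\iint F^*(x,\alpha)=J(u)\leq J(\psi)\leq\iint F^*(x,\alpha-z/T).
\]
Since $F^*(x,\cdot)$ is strictly increasing on $[0,+\infty)$, we get $z=0$ a.e.\ in $\{\alpha>0\}=\{m>0\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:main}]
In view of Propositions \ref{prop:cont}, \ref{prop:exist} and \ref{prop:unique}, it only remains to prove that $u=\phi$ if $(m,u)$ is a weak solution and $u$ satisfies \eqref{CondSup}. As in \cite{C}, we compare the two functions in the open set $\mathcal O=\{u<\phi\}\cap\Omega$. We give the details because $H$ is only continuous in $x$.

By Proposition \ref{prop:unique}, $m=0$ a.e.\ in $\mathcal O$. Thus $-\partial_t\phi+H(x,D\phi)\leq0$ in $\mathcal O$ in the sense of distributions. Assume that $\mathcal O\neq\emptyset$. For small $\ep>0$, the function $\phi-u-\ep/t$ has a positive maximum on $(0,T]\times\T^d$, and its maximum points form a compact subset of $\mathcal O$. Let $U$ be an open neighborhood of this set, with compact closure in $\mathcal O$.

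We mollify $\phi$ in time only. As $H$ is convex and does not depend on time, the resulting function satisfies the same inequality near $\overline U$. Its time derivative is bounded, so by \eqref{HypH} it is locally Lipschitz near $\overline U$. We mollify again, now in all the variables, and use Jensen's inequality and the uniform continuity of $H$ on compact sets. In this way we obtain smooth functions $\phi_n$, converging uniformly to $\phi$ on $\overline U$, such that $-\partial_t\phi_n+H(x,D\phi_n)\leq1/n$ in $U$.

For large $n$, the function $u-(\phi_n-\ep/t)$ has a local minimum at some point of $U$. At this point, \eqref{CondSup} for $u$ gives
\[
0\leq-\partial_t\phi_n-\frac\ep{t^2}+H(x,D\phi_n)\leq\frac1n-\frac\ep{T^2},
\]
which is impossible for large $n$. So $\mathcal O$ is empty and $u=\phi$.
\end{proof}

\section{Sobolev regularity of the value function}\label{sec:sobolev}

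Definition \ref{def:weak} allows $\partial_t\phi$ to have a singular part, and it gives only an inequality in $\{m=0\}$. We show here that neither defect occurs for the solution of Theorem \ref{theo:main}. Under \eqref{power} and \eqref{condr} this is due to \cite{CPT}.

\begin{Theorem}\label{theo:sobolev}
Assume (H1), (H2) and (H3), and let $(m,\phi)$ be the weak solution satisfying \eqref{CondSup}. Then $\phi\in W^{1,1}(\Omega)$, $\phi$ is differentiable a.e., and
\[
-\partial_t\phi+H(x,D\phi)=f(x,m)\qquad\text{a.e.\ in }\Omega.
\]
\end{Theorem}

For $s\geq1$, $\omega>0$ and $P=(t_0,x_0)$ we set
\[
Q^s_\omega(P)=\{(t,x):\ s^r|t-t_0|<\omega,\ s|x-x_0|<\omega\}.
\]
For fixed $s$, these cylinders are the balls of a distance. Let $\mathcal E=|D\phi|^r+\alpha+C_0$. Then $\mathcal E\in L^1(\Omega)$ and $\partial_t\phi\geq-\mathcal E$. The next lemma says that an oscillation of $\phi$ cannot be produced by $\partial_t\phi^s$ alone.

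\begin{Lemma}\label{lem:stop}
There is $R\geq2$ with the following property. Assume that $s\geq R$, that $Q^s_{R\omega}(P)$ is a cylinder contained in $\Omega$, and that
\[
\osc_{Q^s_\omega(P)}\phi\geq\omega,\qquad\osc_{Q^s_{k\omega}(P)}\phi\leq k\omega\quad\forall k\in[2,R].
\]
Then $\displaystyle s^r|Q^s_\omega(P)|\leq R\iint_{Q^s_{R\omega}(P)}\mathcal E$.
\end{Lemma}

\begin{proof}
Otherwise, for each integer $R=n\geq2$ there is a counterexample $s_n\geq n$, $\omega_n$, $P_n=(t_n,x_n)$. Let $V_k=(-k,k)\times B_k(0)\subset\R\times\R^d$ and
\[
u_n(t,x)=\frac1{\omega_n}\Big(\phi\big(t_n+\omega_ns_n^{-r}t,\ x_n+\omega_ns_n^{-1}x\big)-\phi(P_n)\Big),\qquad(t,x)\in V_n.
\]
We have $\osc_{V_1}u_n\geq1$, and $|u_n|\leq k$ in $V_k$ for $2\leq k\leq n$. The integrals over $V_n$ of $|Du_n|^r$ and of the negative part of $\partial_tu_n$ are at most $|V_1|/n$. So $(u_n)$ is locally bounded in $BV$, and a subsequence converges in $L^1_{loc}(\R\times\R^d)$ to a nondecreasing function $U=U(t)$.

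We claim that, if $a<b$ and $Z$ is a compact subset of $(a,b)\times\R^d$, then
\be\label{uniform}
U(a)\leq\liminf_n\ \min_Zu_n\leq\limsup_n\ \max_Zu_n\leq U(b).
\ee
Let $V=(a,b)\times B$ be a cylinder containing $Z$, and let $\zeta$ be a cut-off function with compact support in $V$, equal to $1$ on $Z$. Given $\ep>0$, we choose $k$ such that $-k\leq U(a)-\ep$ and $u_n\geq-k$ in $V$ for all large $n$. Let $\ell=\zeta\,(U(a)-\ep)-(1-\zeta)k$ and $z_n=(\ell-u_n)_+$. Then $z_n$ vanishes near $\partial V$. The set $\{z_n>0\}$ is contained in $V\cap\{u_n<U(a)-\ep\}$, so its measure tends to $0$. In the original variables, Lemma \ref{lem:local} applies for large $n$ with $\Lambda=Cs_n^r$, where $C$ depends on $\ell$. After rescaling, \eqref{supest} reads $\|z_n\|_\infty\leq C|\{z_n>0\}|^{1/(d+1)}$, with $C$ independent of $n$. This proves the first inequality in \eqref{uniform}. The last one is proved in the same way.

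We now show that $U$ is constant. Let $a<b$, $\ep>0$ and $M=U(b)-U(a-1)+1$. We choose $N$ such that $C_0(M/N)^r\leq\ep/2$, and we consider
\[
\ell(t,x)=U(b)-\ep-\frac MN|x|-\ep(b+1-t)\qquad\text{in }(a,b+1)\times B_N(0).
\]
By \eqref{uniform}, for large $n$ we have $\ell\leq U(b)-\ep\leq u_n$ near $\{t=b+1\}$, and $\ell\leq U(a-1)-\ep\leq u_n$ near the lateral boundary. The function $\ell_n$ which corresponds to $\ell$ in the original variables satisfies $\alpha[\ell_n]\leq-\ep s_n^r/2+C_0\leq0$ for large $n$. So $u_n\geq\ell$ by Lemma \ref{lem:barrier}. We let $n\to+\infty$, then $x\to0$, and then $\ep\to0$. We obtain $U\geq U(b)$ a.e.\ in $(a,b)$. As $a<b$ are arbitrary, $U$ is constant. By \eqref{uniform}, $\osc_{V_1}u_n\to0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:sobolev}]
Let $Z$ be a compact subset of $\Omega$ and let $M=1+\osc_\Omega\phi$. We take $s\geq R\vee a_0$ so large that $Q^s_{10RM}(P)$ is a cylinder contained in $\Omega$ for every $P\in Z$. The constants $C$ below do not depend on $s$. For $P\in Z$ and $\omega\leq5RM$ we have
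\be\label{dtbound}
\osc_{Q^s_{2\omega}(P)}\phi\leq2\omega\qquad\Longrightarrow\qquad|\partial_t\phi|\big(Q^s_\omega(P)\big)\leq Cs^r|Q^s_\omega(P)|.
\ee
Indeed, let $\zeta$ be a standard cut-off function between the two cylinders and let $\ell=\sup_{Q^s_{2\omega}(P)}\phi-2\omega\zeta$. Then $(\phi-\ell)_+$ differs from $\phi$ by a constant in $Q^s_\omega(P)$, and \eqref{cacc} applies with $\Lambda=Cs^r$.

Let $N_s$ be the set of points $P\in Z$ such that $\osc_{Q^s_\omega(P)}\phi>\omega$ for some $\omega\in(0,M]$. It is relatively open in $Z$. For $P\in N_s$ we choose such a number $\omega_P$ which is larger than half the supremum of all of them. Then the oscillation of $\phi$ in $Q^s_{k\omega_P}(P)$ is at most $k\omega_P$ for $2\leq k\leq10R$. By Vitali's covering lemma, there are countably many points $P_i\in N_s$, with $\omega_i=\omega_{P_i}$, such that the cylinders $Q^s_{R\omega_i}(P_i)$ are disjoint and the cylinders $Q^s_{5R\omega_i}(P_i)$ cover $N_s$. Let $G_s$ be the union of the disjoint cylinders. By \eqref{dtbound} and Lemma \ref{lem:stop},
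\[
s^r\big(|G_s|+|N_s|\big)+|\partial_t\phi|(N_s)\leq Cs^r\sum_i|Q^s_{\omega_i}(P_i)|\leq C\iint_{G_s}\mathcal E.
\]
In particular $|G_s|\to0$ as $s\to+\infty$. Since $\mathcal E$ is integrable, the right-hand side then tends to $0$, and so do $|N_s|$ and $|\partial_t\phi|(N_s)$.

At each point of $Z\setminus N_s$, the measure $|\partial_t\phi|$ has finite upper density with respect to the Lebesgue measure, by \eqref{dtbound}. The singular part $\partial_t\phi^s$ is carried by the points of infinite density \cite[Theorem 2.22]{AFP}. Its mass on $Z$ is therefore at most $|\partial_t\phi|(N_s)$ for all large $s$, hence zero. As $Z$ is arbitrary and $\phi\in BV(\Omega)$, we get $\phi\in W^{1,1}(\Omega)$.

At each point $P$ of $Z\setminus N_s$ we also have $\limsup_{P'\to P}|\phi(P')-\phi(P)|/|P'-P|<+\infty$. So this holds a.e.\ in $\Omega$, and by Stepanov's theorem \cite[3.1.9]{F}, $\phi$ is differentiable a.e. Its classical and distributional derivatives agree a.e. At a point of differentiability, the viscosity inequality \eqref{CondSup} holds in the classical sense. Hence $\alpha[\phi]\geq0$ a.e., that is, $\alpha[\phi]=\alpha=f(\cdot,m)$ a.e.
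\end{proof}

\end{document}
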